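# Sparse Recovery with Graph Constraints: How Many Hubs Does a Network Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Xu, Mallada and Tang design measurements over a graph by splitting its nodes into $r$ groups, each measured through a connected hub formed by all the other nodes. We determine how large $r$ must be in the worst case. For every fixed $\kappa\ge3$, a $\kappa$-connected graph with $n$ nodes and maximum degree $\Delta$ has an $r$-partition with $r=O(\min\{\Delta^{1/(\kappa-1)},n^{1/\kappa}\})$, and this order is optimal. For $\kappa=2$, a ring already needs $n/2$ groups. Consequently, any unconstrained 0-1 measurement design can be run on any 3-connected network of bounded degree with constant overhead.

## I. Introduction

In network monitoring, a few large values, such as delays at congested routers, have to be inferred from aggregate measurements. The topology limits what can be aggregated, so standard compressed sensing matrices cannot be used directly. Early constructions used random walks and depend on the mixing time [3], [4].

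Wang, Xu, Mallada and Tang [1], [2] introduced the *$r$-partition*, which turns any unconstrained design into a feasible one at about $r$ times the cost. They found 2-partitions of a ring with added short links and of random graphs, and proved that minimizing $r$ is NP-hard. This leaves the question of which networks are guaranteed a small $r$. A similar partition appears in the design of backup routing configurations [5].

The closest results we know require high connectivity or expansion. A 2-partition amounts to two disjoint connected dominating sets. These exist when the connectivity is at least $C\log^2 n$ [6], [7], and in regular pseudorandom graphs of large degree [8], but no constant connectivity guarantees them [6], [9]. For links instead of nodes the answer is classical: every 3-edge-connected graph has three spanning trees with no common link [10]. For nodes, we know of no earlier bound independent of $n$ that covers all 3-connected graphs of bounded degree.

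This paper makes three contributions.

**(1)** We show that every $\kappa$-connected graph, $\kappa\ge 3$, has an $r$-partition with $r=O(\min\{\Delta^{1/(\kappa-1)},n^{1/\kappa}\})$. (Section IV)

**(2)** We show that both exponents, and the requirement $\kappa\ge3$, are best possible. (Section III)

**(3)** We prove the corresponding bound for coloring a hypergraph with no monochromatic cut. Up to the constant, it contains the Erdős–Lovász bound [11] on the chromatic number of uniform hypergraphs. (Section IV-A)

## II. Model and Problem Formulation

Let $G=(V,E)$ be a simple connected graph with $n\ge3$ nodes, each carrying a real value. As in [1], a measurement returns the sum of the values on a set that induces a connected subgraph. Let $M^G_{k,n}$ be the least number of non-adaptive measurements that identify all $k$-sparse vectors, and let $M^C_{k,n}$ be this number for the complete graph.

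A set $S$ is a *hub* for $U$ if $S$ induces a connected subgraph and every node of $U$ has a neighbor in $S$.

**Definition 1** ([1]). A partition $N_1,\dots,N_r$ of $V$ is an *$r$-partition* if $V\setminus N_i$ is a hub for $N_i$ for every $i$.

Let $r(G)$ be the least such $r$. Equivalently, it is the least number of spanning trees such that every node is a leaf of one of them. The sum over any subset of $N_i$ is obtained by measuring that subset together with the hub and subtracting the hub. Hence [1]
$$M^C_{k,n}\le M^G_{k,n}\le r(G)\,(M^C_{k,n}+1).\tag{1}$$

We address two questions.

- How much connectivity makes $r(G)$ bounded independently of $n$ when degrees are bounded?
- For a given connectivity, how does the worst case of $r(G)$ grow with $\Delta$ and $n$?

Throughout, $\kappa\ge3$ is fixed, and constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $\kappa$. We use the Lovász local lemma [11], [12] and two other known results.

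**(F1)** Every $t$-connected graph has a $t$-connected spanning subgraph that is a union of $t$ forests [13].

**(F2)** If $Z$ is a function of independent variables, and changing the $i$th variable changes $Z$ by at most $c_i$, then $P(Z\ge \mathbb EZ+1)\le\exp(-2/\sum_i c_i^2)$ [14].

## III. $r$-Partitions of Special Graphs

### A. Ring

In a ring every hub is an arc, and an arc has at most two outside neighbors. Thus $r(G)=\lceil n/2\rceil$, although the ring is 2-connected and has degree two.

### B. Clique with attached nodes

The following type of graph is the standard obstacle to disjoint connected dominating sets [6], [9]. Take a clique on $t>\kappa$ nodes. For every $\kappa$-subset $A$ of the clique, add a node $z_A$ adjacent exactly to $A$. The graph is $\kappa$-connected, has at most $2t^\kappa$ nodes, and has maximum degree at most $2t^{\kappa-1}$.

Suppose $A\subseteq N_i$. If $z_A\in N_i$, then $z_A$ has no neighbor in the hub. Otherwise $z_A$ is isolated in the hub, so the hub is $\{z_A\}$, which is not adjacent to the whole clique. Every group therefore contains fewer than $\kappa$ clique nodes, and $r(G)\ge t/(\kappa-1)$. Taking $t$ as large as possible gives the following bound, which is trivial when no $t>\kappa$ is available.

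**Proposition 1.** *For all $n>\kappa$ and $\Delta\ge\kappa$, some $\kappa$-connected graph with at most $n$ nodes and maximum degree at most $\Delta$ has $r(G)=\Omega(\min\{\Delta^{1/(\kappa-1)},n^{1/\kappa}\})$.*

## IV. $r$-Partitions of General Graphs

The obstacle in Section III-B is local: a group must not contain a neighborhood. In general a group must avoid every separator, and a node can lie in arbitrarily many minimal separators even when degrees are bounded. We show that this costs only a constant factor more.

**Theorem 1.** *Every $\kappa$-connected graph with $n$ nodes and maximum degree $\Delta$ satisfies*
$$r(G)=O\big(\min\{\Delta^{1/(\kappa-1)},\,n^{1/\kappa}\}\big).$$

In particular, by (1), every 3-connected graph has $M^G_{k,n}=O(\sqrt\Delta\,M^C_{k,n})$. One partition serves every $k$ and every unconstrained design, together with its decoder.

Section IV-A reduces the problem to hypergraphs. Sections IV-B to IV-D replace the cuts by sparse lists of forbidden sets, and Section IV-E constructs the partition.

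### A. Reduction to hypergraphs

A hypergraph has a set $D$ of *points* and a set $W$ of labeled subsets of $D$, its *hyperedges*. Different hyperedges may have the same points. A hyperedge *crosses* a partition of $D$ into two nonempty parts if it meets both. The hypergraph is *$t$-edge-connected* if at least $t$ hyperedges cross each such partition.

The *incidence graph* is the bipartite graph joining each hyperedge to its points. A set $R\subseteq W$ is *removable* if all points lie in one component of the incidence graph after $R$ is deleted.

**Theorem 2.** *Consider a $\kappa$-edge-connected hypergraph with at least two points, largest hyperedge size $\Delta$, and sum of hyperedge sizes $N$. Its hyperedges can be partitioned into $O(\min\{\Delta^{1/(\kappa-1)},N^{1/\kappa}\})$ removable sets.*

To recover the order of the bound in [11], take the dual of a $\kappa$-uniform hypergraph and add one common point to all hyperedges.

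*Proof of Theorem 1 from Theorem 2.* By (F1) we may assume that $G$ is a union of $\kappa$ forests. It then has at most $\kappa n$ links, and $V$ splits into at most $2\kappa$ independent sets. Let $W$ be one of them.

Take the components of $G-W$ as points, and regard each $w\in W$ as the hyperedge consisting of the components adjacent to it. Deleting the nodes that cross a partition of the points disconnects $G$, so this hypergraph is $\kappa$-edge-connected. Its sizes are at most $\Delta$ and sum to at most $\kappa n$.

Every node of $W$ has a neighbor outside $W$. Hence $V\setminus R$ is a hub for $R$ whenever $R\subseteq W$ is removable. If there is only one point, $W$ itself is removable. Otherwise apply Theorem 2. Doing this for each $W$ gives the partition. ∎

### B. Forbidden sets

For a list $\mathcal F$ of nonempty subsets of $W$ and a number $x\ge1$, define the *load*
$$\ell_x(\mathcal F,w)=\sum_{F\in\mathcal F:\,w\in F}x^{1-|F|},\qquad \ell_x(\mathcal F)=\max_w\ell_x(\mathcal F,w).$$

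**Lemma 1.** *If $\ell_x(\mathcal F)\le1/4$, then $W$ can be colored with $\lceil3x\rceil$ colors so that no member of $\mathcal F$ is monochromatic.*

*Proof.* Every member has at least two elements. Put $z_F=x^{1-|F|}$. The product of $1-z_{F'}$ over the members $F'$ meeting $F$ is at least $(3/4)^{|F|}$. In a uniformly random coloring, $F$ is monochromatic with probability at most $3^{1-|F|}z_F\le(3/4)^{|F|}z_F$. The general local lemma applies. ∎

Contracting a set $X$ of points to one point preserves $t$-edge-connectivity. It lowers the size of a hyperedge $w$ by
$$\delta_w(X)=\max\{|w\cap X|-1,\,0\}.$$
Let $\sigma(X)=\sum_w\delta_w(X)$. When $\sigma(D)$ is large, some set $X$ can be kept connected by a list of small load.

**Lemma 2.** *Let all hyperedges have size at most $\rho$, let $d\ge1$ and $x\ge3$, and suppose $\sigma(D)\ge d|D|$. Then there are a set $X$ of at least two points, a list $\mathcal F$ of nonempty sets of hyperedges, and a pair $\pi(F,w)\subseteq w\cap X$ for each $w\in F\in\mathcal F$, such that:*

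*(a) for any choice of one $w_F$ from each $F$, the pairs $\pi(F,w_F)$ form a connected graph on $X$;*

*(b) $\ell_x(\mathcal F,w)\le2\rho d\,x^{1-d}\,\delta_w(X)$ for every $w$.*

*If the hypergraph is $2d$-edge-connected, (a) and (b) can be achieved with $X=D$.*

The proof is in Appendix A.

### C. Unavoidable configurations

Lemma 2 alone loses powers of $\rho$, so it cannot give the exponents of Theorem 2. We use it only when $d$ is large or $\rho$ is bounded, and find other structure in the remaining cases. Fix the constants
$$m=2\kappa^2,\quad h=3m+2,\quad g=h^2+1,\quad \tau=2\kappa g,\quad L=36\kappa.$$
A further constant $K=K(\kappa)$ is defined in Appendix B.

**Definition 2.** A *piece* is a subtree of the incidence graph with exactly $\kappa$ leaves, all of them hyperedges, and at most $L$ inner vertices, in which every inner hyperedge has size at most $K$. Two pieces are *separate* if they share no edge and no inner hyperedge of either occurs in the other. The *leaf graph* of a family of pieces has their leaves as vertices, two being adjacent when they are leaves of a common piece.

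**Lemma 3.** *Every $\kappa$-edge-connected hypergraph with at least two points satisfies one of the following.*

- *(C1) $\sigma(D)\ge h|D|$.*
- *(C2) The hyperedges of size at most $K$ contribute at least $\frac54|D|$ to $\sigma(D)$.*
- *(C3) The incidence graph has a cycle with at most $L+1$ vertices on which at most one hyperedge has size greater than $K$.*
- *(C4) Two separate pieces have the same leaves.*
- *(C5) Some family of pairwise separate pieces has a $\tau$-connected leaf graph.*

The proof is in Appendix B.

### D. Contraction algorithm

Take the hypergraph of Theorem 2. Let $a_0$ be a sufficiently large constant depending on $\kappa$. Let $a$ be the least integer at least $a_0$ such that
$$q:=a^{2\kappa}\ge\min\{\Delta^{1/(\kappa-1)},N^{1/\kappa}\}.$$
It suffices to find $O(q)$ removable sets. Since $\Delta\le N$, we have
$$\Delta\le q^\kappa=a^m.\tag{2}$$

Algorithm 1 contracts the hypergraph to a point and records four lists. Hyperedges keep their labels, and sizes always refer to the current hypergraph.

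> **Algorithm 1.** Start with empty lists $\mathcal P,\mathcal K,\mathcal S,\mathcal L$. While at least two points remain, choose a case of Lemma 3 that holds, carry out the corresponding step, and contract $X$.
>
> **(C1)** Obtain $X$ and $\mathcal F$ from Lemma 2 with $(\rho,d,x)=(\Delta,h,a)$. Append $\mathcal F$ to $\mathcal L$.
>
> **(C2)** Do the same using only the hyperedges of size at most $K$, with $(\rho,d,x)=(K,\frac54,a)$.
>
> **(C3)** Let $X$ be the points on the cycle. Append all pairs of hyperedges on it to $\mathcal P$.
>
> **(C4)** Let $X$ be the points of the two pieces. Append their common leaf set to $\mathcal K$. Append to $\mathcal P$ every pair of hyperedges in their union of which at least one is inner.
>
> **(C5)** Let $X$ be the points of all the pieces. For each piece, append its leaf set to $\mathcal K$, and append to $\mathcal P$ every pair of its hyperedges of which at least one is inner.
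>
> Let $H$ be the leaf graph. By (F1), choose a $\tau$-connected spanning subgraph $H'$ that is a union of $\tau$ rooted forests. For each vertex $y$, choose a set $B(y)$ of exactly $\tau$ neighbors in $H$ that includes its parents in these forests. Append all $h$-subsets of $B(y)$ to $\mathcal S$.

**Lemma 4.** *The graph formed by $\mathcal P$ has chromatic number $O(1)$, and $\ell_a(\mathcal L)=O(a^{-1/4})$. A hyperedge of original size $s$ lies in at most $2s$ members of $\mathcal K$ and in $O(\Delta^2)$ members of $\mathcal S$.*

*Proof.* Every hyperedge involved in a step (C3)–(C5) shrinks in that step. This is clear for hyperedges on the cycle and for inner hyperedges. A leaf belongs to $j\ge2$ pieces; in (C5) this holds because it has at least $\tau>\kappa$ neighbors. The pieces share no edge, so the leaf shrinks by at least $j-1\ge j/2$. This proves the bound for $\mathcal K$.

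It also follows that a hyperedge is involved in at most $\Delta$ steps (C5). In each it is a leaf of at most $\Delta$ pieces, so its degree in $H$ is at most $(\kappa-1)\Delta$. This proves the bound for $\mathcal S$.

Direct each pair in $\mathcal P$ away from a member that had size at most $K$ when the pair was appended. Once its size is at most $K$, a hyperedge shrinks fewer than $K$ more times. It receives $O(1)$ outgoing pairs each time. Out-degrees are therefore bounded, and so is the chromatic number.

Finally, Lemma 2(b) and (2) give $\ell_a(\mathcal L)\le2h\Delta^2a^{1-h}+3K^2a^{-1/4}=O(a^{-1/4})$. ∎

The steps (C5) require one more list. It is chosen only after a coarse class $U$ is known.

**Lemma 5.** *Let $U\subseteq W$ contain no member of $\mathcal P$ or $\mathcal S$. There is a list $\mathcal L_U$ of nonempty subsets of $U$, with $\ell_a(\mathcal L_U)=O(1/a)$, such that every $R\subseteq U$ containing no member of $\mathcal K$, $\mathcal L$ or $\mathcal L_U$ is removable.*

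The proof is in Appendix C.

### E. Constructing the partition

We color in two rounds, with $O(a)$ and $O(q/a)$ colors. The first round produces the classes $U$. It must also thin out $\mathcal K$ at the right rate, as in defective hypergraph coloring [15].

*Proof of Theorem 2.* Give each hyperedge of original size greater than $q^{\kappa-1}$ a class of its own. There are at most $q$ of them, and a single hyperedge is removable. From now on we color only the other hyperedges, and discard list members that are not contained in them. By Lemma 4, $\ell_q(\mathcal K)\le2$.

For distinct $u,v$, let $\omega(u,v)$ be the sum of $q^{1-|F|}$ over the members $F$ of $\mathcal K$ containing both. While some $\omega(u,v)$ exceeds $1/q$, replace all those members by the single pair $\{u,v\}$. This shortens the list and increases no load. The resulting list $\mathcal K'$ satisfies $\ell_q(\mathcal K')\le2$ and $\omega(u,v)\le1/q$. Every member of $\mathcal K$ contains a member of $\mathcal K'$.

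*First round.* Color independently and uniformly with $a$ colors, and put
$$\Lambda_v=\sum_{\substack{F\in\mathcal K',\ v\in F\\ F\text{ monochromatic}}}(q/a)^{1-|F|}.$$
Condition on the color of $v$. Then $\mathbb E\Lambda_v\le2$. Recoloring $u$ changes $\Lambda_v$ by at most $c_u=a^{\kappa-1}\omega(u,v)$. Since $\sum_u\omega(u,v)\le2\kappa$,
$$\sum_uc_u^2\le a^{2\kappa-2}\cdot\frac{2\kappa}{q}=\frac{2\kappa}{a^2}.$$
By (F2), $P(\Lambda_v>3)\le e^{-a^2/\kappa}\le a^{1-h}$. Each member of $\mathcal S$ is monochromatic with probability $a^{1-h}=a^{-3m-1}$.

Each of these bad events involves $O(\Delta)$ hyperedges, and each hyperedge is involved in $O(\Delta^2)$ events. By (2), the dependency degree is $O(a^{3m})$. For large $a$, the symmetric local lemma gives a coloring that avoids all the events.

Refine this coloring by a proper coloring of $\mathcal P$. We obtain $O(a)$ classes $U$, each satisfying the hypothesis of Lemma 5.

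*Second round.* Fix a class $U$ and put $x=24q/a\ge a$. The members of $\mathcal K'$ inside $U$ have load $\ell_x$ at most $3/24$. By Lemmas 4 and 5, the members of $\mathcal L$ and $\mathcal L_U$ inside $U$ add at most $1/8$ for large $a$. Lemma 1 splits $U$ into at most $72q/a$ sets containing no member of these lists. They are removable by Lemma 5.

The total number of sets is at most $q+O(a)\cdot72q/a=O(q)$. ∎

## V. Conclusion

For every fixed connectivity $\kappa\ge3$, the worst-case number of hubs is of order $\min\{\Delta^{1/(\kappa-1)},n^{1/\kappa}\}$. Three is thus the least connectivity at which bounded-degree networks always have a bounded $r$-partition. The lower bound concerns $r(G)$, not $M^G_{k,n}$. Our constants are large, and we have not shown that the set $X$ in Lemma 2 can be found in polynomial time. Good constants and an efficient construction remain open.

## Appendix

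### A. Proof of Lemma 2

We pass to a minimal dense subset, as in Mader's argument [16], and bound a sum over cuts by associating them with disjoint events, in the spirit of [17]. Here the events are classes of spanning trees.

Let $\Gamma$ be the simple graph on $D$ in which two points are adjacent if they share a hyperedge. Let $t(X)$ be the number of spanning trees of $\Gamma[X]$, and put $\mu=x^d/(2\rho d)$. Call $X$ *dense* if $|X|\ge2$, $\Gamma[X]$ is connected, and
$$t(X)\,\mu^{|X|-1}\le x^{\sigma(X)}.$$

*A dense set exists.* Some component $C$ of $\Gamma$ has $\sigma(C)\ge d|C|$, and so has at least two points. Put $d'=\sigma(C)/(|C|-1)\ge d$. Since $\Gamma[C]$ has at most $\rho\sigma(C)/2$ edges, the estimate $\binom{s}{j}\le(es/j)^j$ gives $t(C)\le(2\rho d')^{|C|-1}$. The function $x^s/s$ increases for $s\ge1$, so $2\rho d'\mu\le x^{d'}$. Hence $C$ is dense.

*The list.* Let $X$ be an inclusion-minimal dense set. A *bond* is a partition $\{X_1,X_2\}$ of $X$ into two nonempty sets that are connected in $\Gamma$. For each bond, put into $\mathcal F$ the nonempty set $F$ of hyperedges meeting both parts. Let $\pi(F,w)$ consist of a point of $w$ from each part. Every edge cut of a connected graph contains the edge set of a bond, so (a) holds.

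*The load.* Minimality gives $t(X_i)\mu^{|X_i|-1}\ge x^{\sigma(X_i)}$, with equality for singletons. Also $\sigma(X_1)+\sigma(X_2)=\sigma(X)-|F|$. Multiplying the two inequalities and using the density of $X$, we obtain
$$x^{-|F|}\le\frac{t(X_1)\,t(X_2)}{\mu\,t(X)}.\tag{3}$$

Fix an edge $uv$ of $\Gamma[X]$. The sum of $t(X_1)t(X_2)$ over the bonds separating $u$ from $v$ counts the spanning trees containing $uv$, so it is at most $t(X)$. By (3), the sum of $x^{-|F|}$ over these bonds is at most $1/\mu$.

Now fix $u\in w\cap X$. Every bond with $w\in F$ separates $u$ from one of the other $\delta_w(X)$ points of $w\cap X$. Thus $\ell_x(\mathcal F,w)\le x\,\delta_w(X)/\mu$, which is (b).

*The last statement.* A $2d$-edge-connected hypergraph with at least two points has $\sigma(D)\ge d|D|$. Apply the first part, contract $X$, and repeat until one point remains. Lift each pair $\pi(F,w)$ to original points of $w$. By induction, the chosen pairs connect each contracted set, which gives (a). The size reductions of $w$ sum to $\delta_w(D)$, which gives (b). If $|D|=1$, take the empty list. ∎

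### B. Proof of Lemma 3

Put $K_0=L$, $K_{i+1}=128\kappa Lh\tau^\kappa K_i$, and $K=K_{32\kappa h}$. Ignore hyperedges of size at most one, and write $\nu=|D|$. We assume that (C1)–(C4) fail and prove (C5).

*Size classes.* Since (C1) fails, the sizes sum to less than $2h\nu$. So for some $i<32\kappa h$, the sizes in $(K_i,K_{i+1}]$ sum to at most $\nu/(16\kappa)$. Call these hyperedges *medium*, the smaller ones *small*, and the larger ones *big*. The set $Y_0$ of big hyperedges satisfies
$$|Y_0|\le2h\nu/K_{i+1}.\tag{4}$$

Since (C2) fails, there are fewer than $5\nu/4$ small hyperedges, and their sizes sum to less than $5\nu/2$. Each point lies in at least $\kappa\ge3$ hyperedges. Hence more than $\nu/2$ edges of the incidence graph end at medium or big hyperedges. In particular, $\nu>L$.

*Many pieces.* Take a maximal family of pairwise separate pieces with big leaves and small inner hyperedges. Let $p$ be its size. From the incidence graph delete the medium hyperedges, the inner hyperedges of these pieces, and the edges of the pieces that end at leaves. The number $b$ of edges lost satisfies
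$$b\le\frac{\nu}{16\kappa}+2pLK_i.\tag{5}$$

Call a remaining edge *free* if it ends at a big hyperedge. There are at least $\nu/2-b$ free edges. Let $J$ be the remaining graph on the points and small hyperedges. It has fewer than $3\nu$ vertices.

A connected subgraph of $J$ with at most $L$ vertices meets fewer than $\kappa$ free edges. Indeed, two free edges to the same hyperedge would give (C3). Free edges to $\kappa$ distinct hyperedges, added to a spanning tree of the subgraph, would give a further separate piece after pruning.

A component of $J$ with $s\ge L$ vertices is covered by at most $3s/L$ such subgraphs: cut a walk around a spanning tree into segments.

A component with fewer than $L$ vertices contains a proper nonempty subset of the points, which is crossed by at least $\kappa$ hyperedges. If it met no lost edge, all these hyperedges would be joined to it by free edges, which is impossible. So there are at most $b$ such components.

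Counting free edges gives $\nu/2-b\le\kappa(9\nu/L+b)$. Since $L=36\kappa$, we get $b\ge\nu/(8\kappa)$. By (5) and (4),
$$p\ge\frac{\nu}{32\kappa LK_i}\ge2\tau^\kappa|Y_0|.$$

*A connected subfamily.* We adapt Mader's argument [16]. For $Y\subseteq Y_0$, let $p(Y)$ count the chosen pieces with all leaves in $Y$. Their leaf sets are distinct because (C4) fails, so $p(Y)\le|Y|^\kappa$. In particular, $|Y_0|>\tau$. Choose a minimal $Y$ such that
$$|Y|>\tau\quad\text{and}\quad p(Y)>2\tau^\kappa(|Y|-\tau).$$

Suppose the graph on $Y$ defined by these $p(Y)$ pieces is not $\tau$-connected. Then $Y=Y_1\cup Y_2$ for proper subsets with $|Y_1\cap Y_2|<\tau$, and each leaf set lies in one of them. So $p(Y)\le p(Y_1)+p(Y_2)$.

Here $p(Y_j)\le\tau^\kappa$ if $|Y_j|\le\tau$, and $p(Y_j)\le2\tau^\kappa(|Y_j|-\tau)$ otherwise. Whether zero, one or both of the sets have more than $\tau$ elements, the sum is at most $2\tau^\kappa(|Y|-\tau)$. This contradiction proves (C5). ∎

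### C. Proof of Lemma 5

It suffices to ensure that, in each step, the points of $X$ lie in one component of the current incidence graph minus $R$. By induction, the original points merged into any current point then remain connected after deleting $R$. At the end, this says that $R$ is removable.

For (C1) and (C2), the claim follows from Lemma 2(a). In (C3), $R$ contains at most one hyperedge of the cycle. In (C4), if $R$ contains an inner hyperedge, it contains nothing else from either piece. Every fragment of the damaged piece then contains a leaf, and the other piece joins all the leaves. If $R$ contains no inner hyperedge, the two pieces are joined at a leaf outside $R$, which exists because their leaf set is in $\mathcal K$.

Now consider a step (C5), with leaf graph $H$ on the vertex set $Y$. Call a piece *broken* if it has an inner hyperedge in $U$, and *intact* otherwise. Since $U$ contains no member of $\mathcal P$, a broken piece has exactly one hyperedge in $U$.

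Let $T=Y\setminus U$. Since $U$ contains no member of $\mathcal S$,
$$|B(y)\cap U|<h<\tau\qquad(y\in Y).\tag{6}$$
Put $\alpha(y)=y$ for $y\in T$, and choose $\alpha(y)\in B(y)\cap T$ for $y\in Y\cap U$. Thus $T$ dominates $H$. As in [6], we connect a dominating set by short paths.

*An auxiliary hypergraph.* Its points are the elements of $T$, where any two that are leaves of a common intact piece are identified. It has two kinds of hyperedges.

- If $w\in U$ is inner to a broken piece, let $f_w$ be the leaf set of that piece.
- If $w\in Y\cap U$, let $I(w)$ consist of $w$ and its neighbors $u$ in $H$ for which $u\in T$ or $w\in B(u)$. Let $f_w=\alpha(I(w))$.

All sizes are at most $\kappa\Delta$. We claim that this hypergraph is $2g$-edge-connected.

Suppose a partition of its points is crossed only by the hyperedges $f_w$ with $w\in Z$, where $|Z|<2g$. Assign each $y\in Y$ to the side of $\alpha(y)$. Let $Z^+$ consist of $Z\cap Y$ and the leaves of the pieces with an inner hyperedge in $Z$. Then $|Z^+|<\tau$, so $H'-Z^+$ is connected and every vertex of $H'$ has a neighbor in it.

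Take elements of $T$ on opposite sides. They are joined by a walk in $H'$ that has at least one inner vertex and has all its inner vertices outside $Z^+$. Some edge of the walk changes sides. Neither of its ends is in $Z$, and at least one is outside $Z^+$.

If both ends are in $T$, a piece containing them must be broken, with its hyperedge from $U$ in $Z$. Then both ends are in $Z^+$, a contradiction. Otherwise we can name the ends $w\in U$ and $u\in I(w)$, because one end of every edge of $H'$ is a parent of the other. Then $f_w$ crosses the partition, so $w\in Z$, again a contradiction. The claim follows.

*The list.* Apply the last statement of Lemma 2 to the auxiliary hypergraph, with $\rho=\kappa\Delta$, $d=g$ and $x=a^{1/h}/3$. It gives a list $\mathcal F$ of sets of labels $w$ with
$$\ell_x(\mathcal F)=O(\Delta^2a^{-h}).$$

To each pair $\pi(F,w)$ we assign a set $Q(F,w)\subseteq U$ of at most three hyperedges, such that the pair is connected whenever $R$ misses $Q(F,w)$.

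If $w$ is inner, take $Q(F,w)=\{w\}$. Otherwise the pair is represented by $\alpha(u),\alpha(u')$ with $u,u'\in I(w)$, and we take $Q(F,w)=\{u,w,u'\}\cap U$. In the sequence $\alpha(u),u,w,u',\alpha(u')$, any two consecutive distinct elements are adjacent in $H$ and include an element of $U$. They are therefore leaves of an intact piece, which gives the required connection.

For each $F$, append to $\mathcal L_U$ every set obtained by choosing one element from each $Q(F,w)$, $w\in F$.

A hyperedge $u$ can lie in $Q(F,w)$ only if $w=u$, or if $u\in Y$ and $w\in B(u)\cap U$. By (6), this leaves at most $h$ values of $w$. Thus $F$ produces at most $3^{|F|}$ sets, each of size at least $|F|/h$. Their contribution to any load $\ell_a$ is at most
$$3^{|F|}a^{1-|F|/h}=a\,x^{-|F|}.$$
This step therefore adds at most $ha\,\ell_x(\mathcal F)=O(\Delta^2a^{1-h})$ to the load of $u$. Each hyperedge is involved in at most $\Delta$ steps (C5), so by (2),
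$$\ell_a(\mathcal L_U)=O(\Delta^3a^{1-h})=O(1/a).$$

*Connectivity.* Since $R$ contains no member of $\mathcal L_U$, each $F$ has some $Q(F,w)$ disjoint from $R$. Identified elements of $T$ are joined through intact pieces. By Lemma 2(a), all of $T$ lies in one component after $R$ is deleted.

Every $y\in(Y\cap U)\setminus R$ is joined to $\alpha(y)$ through an intact piece, so this component contains $Y\setminus R$. An intact piece has a leaf outside $R$, because its leaf set is in $\mathcal K$. A broken piece loses at most one inner vertex and no leaf, so each of its fragments contains a leaf. Hence the component contains all of $X$. ∎
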